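# The Bellman Error of Damped Q-Iteration with I.I.D. Errors: Polylogarithmic in the Horizon for MDPs, a Fourth Root for Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gumbel and Logistic models of the Bellman error have been derived for special dynamics or assumed noise laws. For a general Markov decision process (MDP), even the size of this error under repeated noisy updates has not been understood. We study Q-iteration on a table with $d$ entries, with horizon $H=1/(1-\gamma)$ and a constant step size $\eta\le1/2$. The noisy backups are i.i.d. across iterations and may be arbitrarily correlated across entries.

If the noise is bounded by $\sigma$, the stationary Bellman error in every finite MDP is $O(\sigma\sqrt{\eta\log 2d}\,\log^3(eH))$ in the sup norm, with a Gaussian tail bound. The value error, by contrast, can be of order $\sigma\sqrt\eta H$. The result covers stochastic transitions and soft backups, and its finite-time form covers $\gamma=1$. It depends on the convexity of the Bellman operator: for zero-sum games with polynomially many states and a fixed step size, the worst-case Bellman error is $\sigma H^{1/4}$ up to logarithms.

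For weakly communicating average-reward MDPs, we deduce policy guarantees for $N$ synchronous sweeps of unmodified Q-learning. Up to logarithms, the loss is $N^{-1/3}$ times a span parameter with a suitable discount, and $N^{-1/4}$ times a hitting-time parameter for RVI Q-learning. The earlier exponents were $1/5$ and $1/6$.

## 1 Introduction

Value-based reinforcement learning (RL) repeatedly moves an estimate $Q$ toward a noisy version of its Bellman backup $TQ$ [22]. The *Bellman error* $TQ-Q$ is what the training loss penalizes. It also certifies the outcome, since the greedy policy loses at most $2\|TQ-Q\|_\infty/(1-\gamma)$ [23].

Several works model this error as a random variable. Garg et al. [8] use a Gumbel law, and Hui et al. [9] use two Gumbel noise sources. Lv and Zhou [15] ask which distribution describes the Bellman error in general. They derive an approximately Logistic law for exact iteration from a Gumbel initialization, under deterministic injective dynamics. They set aside the errors made in fitting each iterate, and leave soft backups and stochastic transitions to future work.

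Once every iteration brings a new error, the first issue is how these errors add up. In the *value error* $Q-Q^*$ they add up over the whole horizon, because the maximum turns centered noise into bias [21, 14]. For the Bellman error, the available bounds come from the theory of Krasnoselskii–Mann iterations. Without noise, the error after $N$ steps of size $\eta\le1/2$ decays like $1/\sqrt{\eta N}$ [2, 5]. With noise, the bounds of [4, 3] multiply the local noise level by $\sqrt{\eta N}$. This factor is behind the $N^{-1/6}$ rate of Bravo and Cominetti [3], and the same rate was recently obtained for the greedy policy of RVI Q-learning [17]. The factor is unavoidable for adversarial errors. Since the maximum makes even independent errors act systematically, it is not clear that independence helps.

This leads to our question: *how large is the Bellman error of noisy Q-iteration, and how heavy are its tails, in an arbitrary environment?* We give three results.

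- **MDPs (Theorem 1).** For i.i.d. backups and any constant step size $\eta\le1/2$, the noise enters the Bellman error with a factor that is only polylogarithmic in the horizon and the table size. There is no assumption on mixing, action gaps or the transition graph. For bounded noise we obtain a Gaussian tail bound.
- **Games (Theorem 2).** For min–max operators the factor is at most $H^{1/4}$, up to logarithms. For each fixed $\eta\le1/2$, a game with polynomially many states attains this exponent. Hence no argument based only on contraction and monotonicity can prove Theorem 1.
- **Policies (Theorem 3).** In weakly communicating average-reward MDPs, synchronous Q-learning returns a policy with loss $\tilde O(N^{-1/3})$ when run with a suitable discount, and $\tilde O(N^{-1/4})$ in its RVI form. The prefactors are linear in a span parameter and a hitting-time parameter, respectively.

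The mechanism is that the trajectory of noisy Q-iteration is *almost convex as a function of time*. An almost convex function that varies little over a long interval cannot be steep in the middle of it, and the slope of the trajectory is the Bellman error.

Section 2 sets up the model. Section 3 treats MDPs, Section 4 games, and Section 5 average-reward learning. Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Concepts and Notations

For $x\in\mathbb R^d$, write $|x|$ for the sup norm and $x_+$ for the entrywise positive part. Inequalities between vectors are entrywise. For a random vector, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Throughout,
$$q\ge\max(2,\log d),\qquad \gamma\in(0,1],\qquad H=\frac1{1-\gamma}\in(1,\infty],\qquad \eta\in(0,\tfrac12],\qquad \rho=1-\frac\eta H .$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

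### 2.2 Noisy (Soft) Bellman Iteration

Let $\hat T_1,\hat T_2,\dots$ be random maps of $\mathbb R^d$. From a deterministic $Q_0$, define
$$Q_t=(1-\eta)Q_{t-1}+\eta\hat T_tQ_{t-1}.\tag{1}$$

**Assumption 1.** The maps $\hat T_t$ are i.i.d. and $\gamma$-Lipschitz in the sup norm, and $\|\hat T_10\|_q<\infty$.

Let $TQ=\mathbb E\hat T_1Q$. The *Bellman error* and the *noise* are
$$\varepsilon_t=TQ_t-Q_t,\qquad \xi_t=\hat T_tQ_{t-1}-TQ_{t-1}.$$
Thus $Q_t-Q_{t-1}=\eta(\varepsilon_{t-1}+\xi_t)$, and the $\xi_t$ are martingale differences. The entries of $\xi_t$ may depend on each other in any way.

**Assumption 2.** Every entry of $\hat T_tQ$ is a convex, nondecreasing function of $Q$.

In a finite MDP, $d$ is the number of state–action pairs. Both assumptions hold for
$$\hat T_tQ(s,a)=\hat r_t(s,a)+\gamma\sum_{s'}\hat P_t(s'|s,a)V_Q(s'),$$
where the pairs $(\hat r_t,\hat P_t)$ are i.i.d., $\hat P_t$ is a transition kernel and $\|\hat r_1\|_q<\infty$. Here $V_Q(s)$ is either $\max_aQ(s,a)$ or a soft value $\zeta\log\sum_a\mu(a|s)e^{Q(s,a)/\zeta}$ with $\zeta>0$. Sampled transitions give synchronous Q-learning with any batch size. Taking $\hat P_t=P$ gives Q-iteration with additive fitting errors, in the tradition of Thrun and Schwartz [21].

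If $\gamma<1$, each step of (1) is a $\rho$-contraction. Iterating from the remote past gives a stationary solution $(\bar Q_t)_{t\in\mathbb Z}$ with
$$|\bar Q_0|\le\eta\sum_{i\ge0}\rho^i|\hat T_{-i}0|,\qquad |Q_t-\bar Q_t|\le\rho^t|Q_0-\bar Q_0|.$$
So $L^q$ estimates pass to it as $t\to\infty$. We write $\varepsilon_\infty=T\bar Q_0-\bar Q_0$.

### 2.3 Two Standard Estimates

**Lemma 1.** If $D_u$ are martingale differences in $\mathbb R^d$, then
$$\Big\|\max_{i\le k}\Big|\sum_{u\le i}D_u\Big|\Big\|_q\le C\Big(q\sum_{u\le k}\|D_u\|_q^2\Big)^{1/2}.$$

**Lemma 2.** Let $F_u$ be $\gamma$-Lipschitz maps, possibly random, and let $\alpha\in(0,1]$. Let $e_u$ be martingale differences with $\|e_u\|_q\le\alpha s$. Suppose that $X_0=Y_0$ and
$$X_u=(1-\alpha)X_{u-1}+\alpha F_uX_{u-1}+e_u,\qquad Y_u=(1-\alpha)Y_{u-1}+\alpha F_uY_{u-1}.$$
Then $\|X_k-Y_k\|_q\le Cs\sqrt{q\alpha}\,(1+\min(\alpha k,H))$.

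Lemma 1 follows from an inequality of Rio [19]. Lemma 2 is the noise-averaging device used in [3].

## 3 Characterization of the Bellman Error in MDPs

Fix $N$, and put
$$\sigma=\max_{t\le2N}\|\xi_t\|_q,\qquad \nu=\sigma\sqrt{q\eta}.$$
All time indices in the lemmas below lie in $[0,2N]$. We call $\nu$ the *noise level*: up to a constant, it bounds the noise injected during $1/\eta$ consecutive steps.

### 3.1 Estimates without Convexity

Let $\Psi_k(x)$ be the mean of the $k$-th iterate of (1) started at $x$. This map is $\rho^k$-Lipschitz.

**Lemma 3.** Under Assumption 1, the following hold.

(a) $\|Q_{a+k}-\Psi_k(Q_a)\|_q\le C\nu\sqrt{\min(\eta k,H)}$.

(b) For every $Q^\circ\in\mathbb R^d$,
$$|\mathbb EQ_{t+k}-\mathbb EQ_t|\le\rho^t\big(2|Q_0-Q^\circ|+\eta k|TQ^\circ-Q^\circ|+C\nu(1+\eta k)\big).$$

(c) Let $n=\lceil1/(4\eta)\rceil$. For $k\le n$,
$$\Big\|\max_{i\le k}|Q_{t+i}-Q_t|\Big\|_q\le C(\|\varepsilon_t\|_q+\nu),\qquad \|\varepsilon_t\|_q\le C(\|Q_{t+n}-Q_t\|_q+\nu).$$

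Parts (a) and (b) control the slope of the trajectory over long intervals. Part (c) identifies the Bellman error with the slope over a short interval. What remains is to connect the two scales.

### 3.2 Approximate Convexity in Time

In this subsection both assumptions are in force. We first show that no entry of the Bellman error can fall quickly.

**Lemma 4.** Let $A\ge1$, $a=t-\lceil A^2/\eta\rceil\ge0$ and $i\ge0$. Then
$$\|(\varepsilon_t-\varepsilon_{t+i})_+\|_q\le\frac{3\eta i}{A}\|\varepsilon_a\|_q+C\nu(A^2+\eta i).$$

The noise term here grows linearly in $i$, so Lemma 4 is useful only over short intervals. For longer ones we vary the step size.

Fix integers $a,k,j$ and set
$$K=\eta k,\qquad h=\eta j,\qquad \delta=j/k,\qquad\text{assuming } 1\le h\le\sqrt K .$$
Let $X^\pm$ be the result of $k$ steps from $Q_a$ that use the original maps $\hat T_{a+1},\dots,\hat T_{a+k}$ and the step size $(1\pm\delta)\eta$. Put
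$$m=\max_{a\le u\le a+2k}\|\varepsilon_u\|_q,\qquad m'=\max_{a\le u<a+2k}\|(\varepsilon_u-\varepsilon_{u+1})_+\|_q .$$

**Lemma 5.** $\ \|(2Q_{a+k}-X^+-X^-)_+\|_q\le C(m+\nu)h^2/\sqrt K$.

**Lemma 6.** $\ \|(X^\pm-Q_{a+k\pm j})_+\|_q\le C(\nu\sqrt K+m\sqrt h+m'h)$.

Lemma 5 says that, for a fixed realization of the noise, the iterate is almost convex in the step size. It is in the spirit of semiconvexity estimates for value functions in stochastic control [6].

Lemma 6 bounds the effect of a change of step size by that of a change of duration. Its proof deletes or inserts updates at random, which preserves an i.i.d. sequence. As a result the noise costs only its fluctuation $\nu\sqrt K$, and its accumulated bias, of order up to $\nu K$, cancels.

Together the three lemmas give the central estimate.

**Lemma 7.** Let $A\ge1$ and $h=\eta j\ge1$. Suppose all integers $u$ with $\eta|u-t|\le3A^2h^2$ lie in $[0,2N]$ and satisfy $\|\varepsilon_u\|_q\le m$. Then
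$$\|(2Q_t-Q_{t+j}-Q_{t-j})_+\|_q\le Ch\Big(A^2\nu+\frac mA+\frac m{\sqrt h}\Big).$$

The Bellman error appears on the right with a coefficient that can be made small. Summing over dyadic values of $h$ therefore bounds it by a fraction of itself.

### 3.3 Size and Tails of the Bellman Error

**Theorem 1 (Bellman error in MDPs).** Let Assumptions 1 and 2 hold, with $\eta\le1/2$ and $\eta N\ge1$. Put $G=\min(\eta N,H)$ and $\ell=\log(eG)$. For every $Q^\circ\in\mathbb R^d$,
$$\|\varepsilon_N\|_q\le C\ell^3\sigma\sqrt{q\eta}+Ce^{-\eta N/(2H)}\Big(|TQ^\circ-Q^\circ|+\frac{\ell\,|Q_0-Q^\circ|}{\sqrt G}\Big).$$

The proof is in A.7. Usually $Q^\circ$ is a fixed point of $T$, but none needs to exist. Letting $N\to\infty$ and applying Markov's inequality with $q=\max(2,\log d)+x^2$ gives a tail bound.

**Corollary 1.** If, in addition, $\gamma<1$ and $|\xi_t|\le\sigma$ almost surely for all $t$, then for every $x\ge0$,
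$$\mathbb P\Big(|\varepsilon_\infty|>C\sigma\sqrt\eta\,\log^3(eH)\big(\sqrt{\log 2d}+x\big)\Big)\le e^{-x^2}.$$

**Remark 1.** A Logistic variable with scale $\beta$ exceeds $x$ in absolute value with probability at least $e^{-x/\beta}/2$. In the setting of Corollary 1, a Logistic tail with $\beta\ge\sigma\sqrt\eta$ can therefore hold only for a number of scale units that is polylogarithmic in $H$ and $d$. The corollary does not determine the shape of the bulk. It also does not conflict with [15], where the iteration is exact and undamped.

The following examples have zero rewards.

**Example 1 (the value error accumulates).** Take one state, two actions and independent errors $\pm1$. In stationarity, the difference $\Delta$ of the two entries has variance $2\eta/(2-\eta)$, so $\mathbb E|\Delta|\ge c\sqrt\eta$ by Khintchine's inequality. The common mean $v$ of the entries solves $v=\gamma(v+\mathbb E|\Delta|/2)$. Hence $v\ge c(H-1)\sqrt\eta$, although $Q^*=0$. The two errors thus differ by nearly a factor $H$, in line with the warning of [7].

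**Example 2 (both terms are needed).** Let $\gamma=1$ and $\eta N\ge1$. Consider a state that receives errors $\pm\sigma$ and moves to an error-free absorbing state, both started at $0$. Its Bellman error has variance at least $\sigma^2\eta/3$.

Next, consider an error-free cycle of length $w=\lceil10\sqrt{\eta N}\rceil$ with $Q_0(s)=D\cos(2\pi s/w)$. With $\omega=e^{2\pi \mathrm i/w}$,
$$\varepsilon_N(s)=D\operatorname{Re}\big[(\omega-1)(1-\eta+\eta\omega)^N\omega^s\big].$$
Since $|1-\eta+\eta\omega|^2\ge1-0.4/N$, we get $|\varepsilon_N|\ge cD/\sqrt{\eta N}$. On the union of the two MDPs, $\|\varepsilon_N\|_2\ge c\sqrt{\sigma D}\,N^{-1/4}$. For fixed $\sigma$ and $D$, Theorem 1 with $\eta=N^{-1/2}$ attains this rate up to logarithms.

**Example 3 (damping and i.i.d. errors are needed).** With $\eta=1$, take a cycle of length two and errors $\pm1$ at one state. The difference of the entries satisfies $\Delta_t=-\gamma\Delta_{t-1}\pm1$, and the two Bellman errors differ by $-(1+\gamma)\Delta_t$. Thus $\|\varepsilon_\infty\|_2\ge c\sqrt H$.

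With $\eta\le1/2$ and $H$ large, take a cycle of length $w=\lceil\sqrt H\rceil$. By Taylor's formula, $Q_t(s)=H\cos(2\pi(s+\eta t)/w)$ solves (1) with deterministic, time-dependent additive errors bounded by $C$. Its Bellman error is at least $c\sqrt H$.

## 4 The Bellman Error in Zero-Sum Games

In a deterministic turn-based game, a minimizer at state $i$ picks an action $b$ from a finite set, and a maximizer then picks the next state $i'$. The backup is
$$TQ(i)=\min_b\max_{i'}\{r(i,b,i')+\gamma Q(i')\}.\tag{2}$$
It is monotone and $\gamma$-Lipschitz, but in general it is not convex.

**Theorem 2 (fourth-root law).**

(a) Under Assumption 1 alone, with $\gamma<1$, $\eta\le1/2$ and $\sigma=\sup_t\|\xi_t\|_q$,
$$\|\varepsilon_\infty\|_q\le C\sigma\sqrt{q\eta}\,H^{1/4}.$$

(b) Let $C\le H<\infty$ and $H^{-1/10}\le\eta\le1/2$. There are a game (2) with at most $H^6$ states and i.i.d. centered vectors $\xi_t$ with $|\xi_t|\le1$ such that, for $\hat T_t=T+\xi_t$,
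$$\mathbb P\Big(|\varepsilon_\infty|\ge c\,\eta^{3/2}\frac{H^{1/4}}{\log^{5/2}H}\Big)\ge\frac1{15}.$$

The proofs are in A.8 and A.9. In (b), the table has one entry per state. Neither the number of actions nor the size of the payoffs is restricted, and neither enters the upper bounds.

The game in (b) uses the noise to attach a random label to each iteration. These labels act as time stamps, which let the iteration carry a rotating signal with almost none of the loss that damping normally causes.

For $\eta=1/2$, additive errors bounded by $1$ and $d\le H^6$, the results compare as follows.

| Quantity and setting | Worst-case size |
|---|---|
| Bellman error, MDP, i.i.d. errors | $O(\log^{7/2}H)$ |
| Bellman error, game, i.i.d. errors | $H^{1/4}$ up to logarithms |
| Bellman error, MDP, arbitrary errors | at least $c\sqrt H$ |
| Value error, MDP, i.i.d. errors | at least $cH$ |

## 5 Greedy Policies of Average-Reward Q-Learning

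Consider a finite, weakly communicating MDP with rewards $r(s,a)\in[0,1]$. Its optimal gain $g^*$ is constant, and there is a bias function $h^*$ with $g^*+h^*(s)=\max_a(r+Ph^*)(s,a)$ [18]. Write $\operatorname{sp}(v)=\max v-\min v$.

There are also a nonempty set of states $\mathcal S_0$ and a number $D_{\rm hit}\ge1$ with two properties:

- From any state, every deterministic stationary policy reaches $\mathcal S_0$ in expected time at most $D_{\rm hit}$.
- From any state, any given state of $\mathcal S_0$ can be reached by some policy in expected time at most $D_{\rm hit}$.

One may take $\mathcal S_0$ to be the closed communicating class.

Synchronous Q-learning is (1) with $Q_0=0$ and
$$\hat T_tQ(s,a)=r(s,a)+\gamma\max_{a'}Q(s_t(s,a),a'),\qquad s_t(s,a)\sim P(\cdot|s,a).$$
RVI Q-learning [1] takes $\gamma=1$ and subtracts a scalar function of $Q_{t-1}$ from every entry of the backup. Let $\pi_N$ be a deterministic greedy policy for $Q_N$, and let $\mathcal L_N=g^*-\min_sg^{\pi_N}(s)$ be its loss in long-run average reward.

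**Theorem 3 (policy guarantees).** Let $N\ge4$, $p\in(0,1)$ and $q=\max(2,\log(d/p))$. Each of the following holds with probability at least $1-p$.

(a) Suppose $N\ge Cq\log^7N$. Run Q-learning with $H=(N/(q\log^7N))^{1/3}$ and $\eta=2H\log N/N$. Then
$$\mathcal L_N\le C\,(1+\operatorname{sp}(h^*))\Big(\frac{q\log^7N}{N}\Big)^{1/3}.$$

(b) Run RVI Q-learning with $\eta=N^{-1/2}$. Then
$$\mathcal L_N\le C\,D_{\rm hit}\sqrt q\,\frac{\log^3N}{N^{1/4}}.$$

The proof is in A.10. Neither choice of parameters uses $\operatorname{sp}(h^*)$ or $D_{\rm hit}$.

**Remark 2.** For Q-learning with scheduled discounts, Jiao et al. [10] obtain the rate $\operatorname{sp}(h^*)N^{-1/3}$ for estimating $g^*$ and $\operatorname{sp}(h^*)N^{-1/5}$ for the policy. Part (a) closes this gap. Part (b) improves the exponent $1/6$ of [17]. The lower bounds there concern steps $t^{-a}$ with $a\ge2/3$, so they do not apply to our larger steps.

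Faster rates are known when the constants may depend on a policy gap [11]. Anchored and variance-reduced algorithms achieve equal or faster rates as well [12, 13, 24]. Theorem 3 concerns the unmodified update and involves no gap.

## 6 Conclusion and Future Direction

In a finite MDP, i.i.d. errors in damped Q-iteration can accumulate over the whole horizon in the values, but only polylogarithmically in the Bellman error. Damping, the i.i.d. structure and convexity are each necessary. Without convexity, the exact exponent at a fixed step size is $1/4$.

Three questions remain open. We do not know the optimal power of the logarithm in Theorem 1. Sampling along a single trajectory would need a substitute for the deletion and insertion argument. Finally, the update induced by the Logistic loss of [15] is not convex, and we do not know whether its Bellman error obeys a bound like Theorem 1.

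## A Proofs for Lemmas and Theorems

We use two elementary facts. First, $Q\mapsto TQ-Q$ is $2$-Lipschitz. Second, suppose $F$ is convex, nondecreasing and $1$-Lipschitz. Then at each $x$ there is a nonnegative matrix $P$ with row sums at most $1$ such that
$$F(y)\ge F(x)+P(y-x)\quad\text{for all }y.$$
Its rows are subgradients of the entries of $F$. We make $P$ stochastic by adding an absorbing coordinate at which all iterates and errors vanish.

### A.1 Proof for Lemmas 1 and 2

For real martingale differences and $q\ge2$, Rio [19] shows that $\|\sum D_u\|_q^2\le(q-1)\sum\|D_u\|_q^2$. Apply this and Doob's inequality to each coordinate, sum the $q$-th powers, and use $d^{1/q}\le e$. This proves Lemma 1.

For Lemma 2, let $U_0=0$ and $U_u=(1-\alpha)U_{u-1}+e_u$. Lemma 1 gives $\|U_u\|_q\le Cs\sqrt{q\alpha}$. The sequence $Z=X-U$ satisfies $Z_u=(1-\alpha)Z_{u-1}+\alpha F_u(Z_{u-1}+U_{u-1})$, so
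$$|Z_u-Y_u|\le(1-\alpha/H)|Z_{u-1}-Y_{u-1}|+\alpha|U_{u-1}|.$$
Iterate this and take $L^q$ norms. ∎

We record a consequence. Let $Y_k$ be the *noiseless run* from $Q_a$, which uses $T$ in place of $\hat T_t$. Then
$$\|Q_{a+k}-Y_k\|_q\le C\nu(1+\min(\eta k,H)).\tag{3}$$
Moreover, for every $Q^\circ$,
$$|Y_k-Q^\circ|\le\rho|Y_{k-1}-Q^\circ|+\eta|TQ^\circ-Q^\circ|.\tag{4}$$
Taking $Q^\circ=Q_a$ gives
$$\|Q_{a+k}-Q_a\|_q\le\eta k\|\varepsilon_a\|_q+C\nu(1+\eta k).\tag{5}$$

### A.2 Proof for Lemma 3

(a) The sequence $\Psi_{a+k-u}(Q_u)$, $a\le u\le a+k$, is a martingale. Its $u$-th increment is
$$\Psi_{a+k-u}(Q_u)-\Psi_{a+k-u}(Q_{u-1}+\eta\varepsilon_{u-1})$$
minus the conditional mean of this expression. Its $L^q$ norm is therefore at most $2\rho^{a+k-u}\eta\sigma$. Apply Lemma 1.

(b) We have $\mathbb EQ_{t+k}=\mathbb E\Psi_t(Q_k)$ and $\mathbb EQ_t=\Psi_t(Q_0)$. Their distance is at most $\rho^t\,\mathbb E|Q_k-Q_0|$. Now use (3) and (4) with $a=0$.

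(c) Note that $\eta(n-1)<1/4\le\eta n\le3/4$. Let $\Xi=\max_{i\le k}\eta|\xi_{t+1}+\dots+\xi_{t+i}|$, so that $\|\Xi\|_q\le C\nu$ by Lemma 1. The maximum $W$ in the statement satisfies
$$W\le|\varepsilon_t|+2\eta(n-1)W+\Xi,$$
which proves the first bound. For the second, write
$$\varepsilon_t=\frac{Q_{t+n}-Q_t}{\eta n}-\frac1n\sum_{i=1}^n\xi_{t+i}-\frac1n\sum_{i=0}^{n-1}(\varepsilon_{t+i}-\varepsilon_t).$$
The middle term has norm at most $C\nu$. By (5), the last has norm at most $\|\varepsilon_t\|_q/2+C\nu$. ∎

### A.3 Proof for Lemma 4

We use a discrete form of Bernstein's maximum-principle method. Let $Y_k$ be the noiseless run from $Q_a$, and put $e_k=TY_k-Y_k$ and $b=|e_0|$. Nonexpansiveness gives $|e_k|\le b$.

Let $P_k$ be a subgradient matrix of $T$ at $Y_k$, and let $L_k=(1-\eta)I+\eta P_k$. The subgradient inequality at $Y_k$, evaluated at $Y_{k+1}$ and at $Y_{k-1}$, gives
$$e_{k+1}\ge L_ke_k\quad(k\ge0),\qquad e_k\le L_ke_{k-1}\quad(k\ge1).$$
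Put $v_k=(e_{k-1}-e_k)_+$ for $k\ge1$, and $v_0=0$. Squares below are entrywise. The two inequalities imply
$$v_{k+1}^2\le\eta^2(P_ke_k-e_k)^2\quad(k\ge0),\qquad v_{k+1}^2\le(L_kv_k)^2\le L_kv_k^2\quad(k\ge1).$$

Let $f_k=b-e_k$ and $\kappa=(1-\eta)/\eta$. Since $0\le f_{k+1}\le L_kf_k$,
$$f_{k+1}^2\le L_kf_k^2-\eta(1-\eta)(P_kf_k-f_k)^2\le L_kf_k^2-\kappa v_{k+1}^2.$$
Hence $W_k=f_k^2+\kappa kv_k^2$ satisfies $W_{k+1}\le L_kW_k$. It follows that $W_k\le4b^2$, and so $|v_k|\le3\eta b/\sqrt{\eta k}$.

For $\eta k\ge A^2$ we conclude that $e_k-e_{k+i}\le3\eta ib/A$. Take $k=t-a$ and transfer this to the noisy run by (3). ∎

### A.4 Proof for Lemma 5

Fix the maps $\hat T_u$, and let $P_u$ be a subgradient matrix of $\hat T_u$ at $Q_{u-1}$. Note that $\delta^2K\le1$ and $\delta\le1$. Let $X_u$ be the run with step size $\alpha=(1\pm\delta)\eta\in[0,1]$ and $X_a=Q_a$. Subtracting the two recursions gives
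$$X_u-Q_u\ge\big((1-\alpha)I+\alpha P_u\big)(X_{u-1}-Q_{u-1})\pm\delta(Q_u-Q_{u-1}).\tag{6}$$

Fix a coordinate $z$. Define a walk backward in time, with $Z_{a+k}=z$. At each $u$, toss a coin with success probability $\alpha$. On success draw $Z_{u-1}\sim P_u(Z_u,\cdot)$, and otherwise put $Z_{u-1}=Z_u$. Write $\mathsf E_\alpha$ for expectation over this walk. Iterating (6) gives
$$X^\pm(z)-Q_{a+k}(z)\ge\pm\delta\,\mathsf E_{(1\pm\delta)\eta}\Gamma,\qquad \Gamma=\sum_{u=a+1}^{a+k}(Q_u-Q_{u-1})(Z_u).$$

Only the law of the coins depends on $\alpha$. Its $\chi^2$-divergence from the law at $\alpha=\eta$ is
$$\Big(1+\frac{\delta^2\eta}{1-\eta}\Big)^k-1\le C\delta^2K.$$
Add the inequalities for the two signs. The terms $\pm\delta\,\mathsf E_\eta\Gamma$ cancel, and Cauchy–Schwarz gives
$$2Q_{a+k}(z)-X^+(z)-X^-(z)\le C\delta^2\sqrt K\,(\mathsf E_\eta\Gamma^2)^{1/2}.$$

Split the $k$ steps into at most $CK$ blocks of length at most $n$. Let $W_i$ be the largest distance of $Q$, within block $i$, from its value at the start of that block. Let $J_i$ be the number of successes in the block. The sum $\Gamma$ telescopes while the walk stands still, so
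$$|\Gamma|\le2\sum_i(1+J_i)W_i.$$
Since $\mathsf E_\eta(1+J_i)^2\le C$, we get $(\mathsf E_\eta\Gamma^2)^{1/2}\le C\sum_iW_i$, uniformly in $z$. By Lemma 3(c), this has $L^q$ norm at most $CK(m+\nu)$. Finally, $\delta^2K^{3/2}=h^2/\sqrt K$. ∎

### A.5 Proof for Lemma 6

Take coins $\theta_u\sim\mathrm{Bernoulli}(\delta)$ and fresh copies $\hat T'_u$ of the random map, for $a<u\le a+k$, all independent of each other and of the original maps. Let $\mathbb E'$ integrate over these auxiliary variables only. Write $S_u^\alpha=(1-\alpha)I+\alpha\hat T_u$. For $\alpha\in[0,1]$ this map is convex, nondecreasing and $1$-Lipschitz.

Define two runs $\tilde Q^\pm$ from $Q_a$, both with step size $\eta$:

- The run $\tilde Q^-$ skips update $u$ when $\theta_u=1$.
- The run $\tilde Q^+$ performs update $u$, and follows it by an update with $\hat T'_u$ when $\theta_u=1$.

Given the coins, each is an ordinary continuation of (1), with $k\pm J$ steps, where $J=\sum_u\theta_u$.

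**Step 1: the modified runs end near $Q_{a+k\pm j}$.** By Lemma 3(a),
$$\|\tilde Q^\pm_{a+k}-\Psi_{k\pm J}(Q_a)\|_q+\|Q_{a+k\pm j}-\Psi_{k\pm j}(Q_a)\|_q\le C\nu\sqrt K.$$
Also, $\Psi_{i+1}(Q_a)-\Psi_i(Q_a)=\eta\,\mathbb E[\varepsilon_{a+i}\mid Q_a]$ has $L^q$ norm at most $\eta m$, and $\mathbb E|J-j|\le\sqrt j$. Since $\mathbb E'$ is a contraction in $L^q$,
$$\|\mathbb E'\tilde Q^\pm_{a+k}-Q_{a+k\pm j}\|_q\le C\nu\sqrt K+m\sqrt{\eta h}.\tag{7}$$

**Step 2: deletion.** Averaging over $\theta_u$ and applying Jensen's inequality gives
$$\mathbb E'\tilde Q^-_u=\mathbb E'S_u^{(1-\delta)\eta}(\tilde Q^-_{u-1})\ge S_u^{(1-\delta)\eta}(\mathbb E'\tilde Q^-_{u-1}).$$
By monotonicity, $\mathbb E'\tilde Q^-_{a+k}\ge X^-$. With (7), this proves the claim for $X^-$.

**Step 3: insertion.** Put $x=\tilde Q^+_{u-1}$ and $y=S_u^\eta x$. Averaging $\tilde Q^+_u$ over $\theta_u$ and $\hat T'_u$ gives
$$y+\delta\eta(Ty-y)=S_u^{(1+\delta)\eta}x-\delta\eta(\hat T_ux-Tx)-\delta\eta\big[(Tx-x)-(Ty-y)\big].$$
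Given the coins, $(x,\hat T_u)$ has the law of $(Q_i,\hat T_{i+1})$ for some $a\le i<a+2k$. Jensen's inequality therefore yields
$$\mathbb E'\tilde Q^+_u\ge S_u^{(1+\delta)\eta}(\mathbb E'\tilde Q^+_{u-1})+e_u-b_u\mathbf 1.$$
Here $b_u\ge0$ is a scalar with $\|b_u\|_q\le\delta\eta m'$, and $e_u=-\delta\eta\,\mathbb E'[\hat T_ux-Tx]$ satisfies $\|e_u\|_q\le\delta\eta\sigma$. The $e_u$ are martingale differences for the filtration of the original maps, because $x$ involves those maps only up to time $u-1$.

Let $X^e$ be the final value of the recursion $X_u=S_u^{(1+\delta)\eta}X_{u-1}+e_u$ started at $Q_a$. Monotonicity and nonexpansiveness give
$$\mathbb E'\tilde Q^+_{a+k}\ge X^e-\Big(\sum_ub_u\Big)\mathbf 1,\qquad \Big\|\sum_ub_u\Big\|_q\le hm'.$$
Lemma 2 gives $\|X^e-X^+\|_q\le C\delta\nu K\le C\nu\sqrt K$. Combine these bounds with (7). ∎

### A.6 Proof for Lemma 7

Take $k=\lceil A^2h^2/\eta\rceil$ and $a=t-k$, so that $A^2h^2\le K\le\frac32A^2h^2$. Lemma 4 with $i=1$ gives $m'\le C(m/A+A^2\nu)$, and it uses only indices in the stated range. Now add the bounds of Lemmas 5 and 6. ∎

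### A.7 Proof for Theorem 1

Let $\kappa=e^{-\eta N/(2H)}$. By Lemma 3(a) and (b), whenever $N/2\le t\le t+j\le2N$,
$$\|Q_{t+j}-Q_t\|_q\le E+B\eta j,\tag{8}$$
where
$$E=2\kappa|Q_0-Q^\circ|+C\nu\sqrt G,\qquad B=\kappa|TQ^\circ-Q^\circ|+C\nu.$$

Let $h_*\ge1$ and $A\ge1$ be parameters to be chosen. Put $j_i=2^i\lceil h_*/\eta\rceil$ and $h_i=\eta j_i$, so that $h_*\le h_0\le2h_*$. Define
$$R(t)=\frac G2-\eta|t-N|,\qquad w(t)=B+\ell A^2\nu+\frac{AE}{\sqrt{1+R(t)}},\qquad M=\max_{R(t)\ge0}\frac{\|\varepsilon_t\|_q}{w(t)}.$$
If $w$ vanishes, the theorem follows from (8) and Lemma 3(c). Otherwise $M$ is finite, and we bound it. Fix $t$ with $R=R(t)\ge0$. Then $N/2\le t\le3N/2$.

**Near the boundary.** Suppose $\sqrt R\le8Ah_0$. Lemma 3(c) and (8) give $\|\varepsilon_t\|_q\le C(E+B)\le Ch_0w(t)$.

**In the interior.** Otherwise, let $I$ be the largest index with $4Ah_I\le\sqrt R$. Then $I\le C\ell$ and $h_I\ge\sqrt R/(8A)$. Every index $u$ used below satisfies $\eta|u-t|\le R/4$, and hence
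$$\|\varepsilon_u\|_q\le m:=2Mw(t).$$
Define the forward and backward slopes
$$v_i^+=\frac{Q_{t+j_i}-Q_t}{h_i},\qquad v_i^-=\frac{Q_t-Q_{t-j_i}}{h_i}.$$
We compare them across scales, as in the classical dyadic argument for second differences [20].

At the top scale, (8) gives $\|v_I^\pm\|_q\le Cw(t)$.

Between consecutive scales,
$$v_i^+-v_{i+1}^+=\frac{2Q_{t+j_i}-Q_t-Q_{t+2j_i}}{2h_i},\qquad v_{i+1}^--v_i^-=\frac{2Q_{t-j_i}-Q_t-Q_{t-2j_i}}{2h_i}.$$
By Lemma 7, the positive part of each has $L^q$ norm at most $C(A^2\nu+m/A+m/\sqrt{h_i})$.

At the bottom scale, $v_0^+$ is the average of $\varepsilon_t,\dots,\varepsilon_{t+j_0-1}$ plus a noise term of norm at most $C\nu$. Likewise $v_0^-$ is the average of $\varepsilon_{t-j_0},\dots,\varepsilon_{t-1}$ plus such a term. Lemma 4 gives
$$\|(\varepsilon_t-v_0^+)_+\|_q+\|(v_0^--\varepsilon_t)_+\|_q\le C\big(h_0m/A+(A^2+h_0)\nu\big).$$

The forward slopes thus bound $\varepsilon_t$ from above, and the backward slopes bound it from below. Summing over the scales, for an absolute constant $C_1\ge1$,
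$$\|\varepsilon_t\|_q\le C_1h_0w(t)+C_1m\Big(\frac{h_0+\ell}{A}+\frac1{\sqrt{h_0}}\Big).$$

Choose $h_*=64C_1^2$ and $A=8C_1(2h_*+\ell)$. The last term is then at most $m/4=Mw(t)/2$. The two cases together give $M\le C+M/2$, so $M\le C$. Since $R(N)=G/2$ and $A\le C\ell$, the inequality $\|\varepsilon_N\|_q\le Cw(N)$ is the claim. ∎

### A.8 Proof for Theorem 2(a)

Let $\nu=\sigma\sqrt{q\eta}$ and $n=\lceil1/(4\eta)\rceil$. Put $f(i)=\|\bar Q_{in}-\bar Q_0\|_q$. Then $f(0)=0$, and Lemma 3(a) gives $f(i)\le C\nu\sqrt H$.

Let $J$ be an independent geometric variable with $\mathbb P(J=i)=\eta(1-\eta)^{i-1}$. Unrolling (1) gives
$$\bar Q_t=\mathbb E_J\,T\bar Q_{t-J}+U_t,\qquad \|U_t\|_q\le C\nu.$$

Define $J'$ as follows. If $J\le n$, put $J'=J+n$ with probability $(1-\eta)^n$. If $n<J\le2n$, put $J'=J-n$. In all other cases put $J'=J$. Then $J'$ has the law of $J$, and $J'-J$ takes each of the values $\pm n$ with probability
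$$p_0=(1-\eta)^n\big(1-(1-\eta)^n\big)\ge c.$$
Represent $\bar Q_{in}$ with $J$ and $\bar Q_0$ with $J'$. Minkowski's inequality and stationarity give, for $i\ge1$,
$$f(i)\le(1-2p_0)f(i)+p_0f(i+1)+p_0f(i-1)+C\nu.$$
The second differences of $f$ are therefore at least $-C\nu$, so $f(I)\ge If(1)-C\nu I^2$. Taking $I=\lceil H^{1/4}\rceil$ gives $f(1)\le C\nu H^{1/4}$. Lemma 3(c) finishes the proof. ∎

### A.9 Proof for Theorem 2(b)

We prescribe the trajectories, check that they are compatible with a $\gamma$-contraction, and extend that contraction to a game. For complex numbers, $|\cdot|$ is the modulus, $\langle x,x'\rangle=\operatorname{Re}(\bar xx')$ and $e_\theta=e^{\mathrm i\theta}$.

**Parameters.** Set
$$k=\Big\lceil\frac{5\log H}{\eta}\Big\rceil,\quad R=\sqrt H\log H,\quad \varphi=\frac1{100k^2\sqrt R},\quad \tau=\frac1{30k^2},\quad \beta=\frac1{\eta k},$$
$$N=\Big\lceil\frac{2H\log H}{\eta}\Big\rceil,\quad M=100N^2,\quad \Theta=\lceil H\rceil,$$
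$$\varrho=1-\frac{3\eta}H,\quad \lambda=\varrho e^{\mathrm i\varphi},\quad \mu=1+\frac{\lambda-1}\eta.$$
For large $H$ and $\eta\ge H^{-1/10}$,
$$R\ge k^4,\quad \frac2H\le\beta\le1,\quad |\lambda-1|\le2\varphi,\quad \frac12\le|\mu|\le1+\frac{\varphi^2}{2\eta^2},\quad |\mu-1|\ge\frac\varphi{2\eta}.$$

**Step 1: the trajectories.** Let the *labels* $I_t$ be i.i.d. uniform on $\{1,\dots,M\}$. Define a rotating signal by
$$x_0=0,\qquad x_t=\lambda x_{t-1}+\eta(-1)^{I_t}.$$
A history $(I_1,\dots,I_t)$ with $0\le t\le N$ is *good* if its labels are distinct and $|x_s|\le R$ for all $s\le t$. In a good history, the *age* $a_t(j)$ of label $j$ is $t-s$ if $I_s=j$, and $\infty$ if $j$ has not appeared.

A *register* is a triple $z=(\theta,p,j)$. Here $\theta$ is one of the $\Theta$ multiples of $2\pi/\Theta$ in $[0,2\pi)$, $p$ is an integer with $|p|\le R+1$, and $j$ is a label. Define
$$F_z(x,a)=\begin{cases}\gamma\operatorname{median}\{\langle e_\theta,x\rangle-\tau,\ \langle e_{\theta+a\varphi},x\rangle-a\varphi p,\ \langle e_\theta,x\rangle+\tau\},&a<k,\\ \gamma\langle e_\theta,x\rangle,&a\ge k.\end{cases}$$
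This is $\gamma$-Lipschitz in $x$ and lies within $\gamma\tau$ of $\gamma\langle e_\theta,x\rangle$.

Along a good history, put $F_t(z)=F_z(x_t,a_t(j))$. Starting from zero, define a vector $y_t$ indexed by registers and a vector $u_t$ indexed by labels:
$$y_t(z)=(1-\eta)y_{t-1}(z)+\eta F_{t-1}(z)+\eta(-1)^{I_t}\langle e_\theta,\gamma/\mu\rangle,$$
$$u_t(j)=(1-\eta)u_{t-1}(j)+\eta(1-\beta)u_{t-1}(j)+\eta\mathbf 1\{I_t=j\}.$$
Since $1-\eta+\eta\mu=\lambda$, induction gives
$$|y_t(z)-\langle e_\theta,\gamma x_t/\mu\rangle|\le\tau,\qquad u_t(j)=\eta(1-1/k)^{a_t(j)}.\tag{9}$$
The difference in the first formula is exactly zero up to and including the time at which $j$ appears.

**Step 2: the contraction inequality.** Take two good histories, possibly of different lengths. Let $\Delta$ denote differences between their final values. We claim that
$$|\Delta F|+(1-\beta)|\Delta u|\le\gamma(|\Delta y|+|\Delta u|).\tag{10}$$

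*Case 1: some label has different values of $\min(\text{age},k)$ in the two histories.* By (9), $|\Delta u|\ge\eta/(ek)$. Since $|\Delta x|\le2R$, (9) and the choice of parameters also give
$$|\Delta y|\ge\frac{\gamma\cos(\pi/\Theta)}{|\mu|}|\Delta x|-2\tau\ge|\Delta x|-3\tau.$$
Thus $|\Delta F|\le\gamma(|\Delta x|+2\tau)\le\gamma|\Delta y|+5\tau$. On the other hand,
$$(\gamma-1+\beta)|\Delta u|\ge\frac1{2ek^2}\ge5\tau.$$
This proves (10).

*Case 2: all truncated ages agree.* Then $|\Delta F|\le\gamma|\Delta x|$. Since $1-\beta\le\gamma$, it suffices to show that $|\Delta y|\ge|\Delta x|$.

We may assume $\Delta x\ne0$. The histories are then distinct, so both have length at least $k$, and they share their last $k$ labels. Let $j$ be the oldest of these. Let $x^{(a)}$ and $x'^{(a)}$ be the two signals when $j$ has age $a$, for $0\le a<k$. With $v=x^{(0)}-x'^{(0)}$, we have
$$x^{(a)}-x'^{(a)}=\lambda^av,\qquad |\Delta x|=\varrho^{k-1}|v|.$$

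Choose $\theta$ within $\pi/\Theta$ of the argument of $v$. Let $p$ be an integer nearest to $\langle \mathrm ie_\theta,x^{(0)}\rangle$, and let $z=(\theta,p,j)$. Each signal moves by at most $2\varphi R+1$ per step, and $|\langle \mathrm ie_\theta,v\rangle|\le2\pi R/\Theta$. So for $x=x^{(a)}$ or $x=x'^{(a)}$,
$$|\langle \mathrm ie_\theta,x\rangle-p|\le2k(\varphi R+1).$$
Taylor's formula then gives
$$|\langle e_{\theta+a\varphi}-e_\theta,x\rangle-a\varphi p|\le3k^2\varphi^2R+2k^2\varphi\le\tau.$$
Hence the median selects its second argument in both histories. At age $a$, the two values of $F_z$ differ by
$$\gamma\langle e_{\theta+a\varphi},\lambda^av\rangle\ge\gamma\cos(\pi/\Theta)\varrho^a|v|.$$

At age $0$, the two values of $y(z)$ differ by $\langle e_\theta,\gamma v/\mu\rangle$, which is at most $2|v|$ in absolute value. Unroll the remaining $k-1$ steps, in which the noise terms cancel. With $\vartheta=((1-\eta)/\varrho)^{k-1}\le H^{-2}$,
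$$\frac{\Delta y(z)}{|\Delta x|}\ge\gamma\cos\frac\pi\Theta\sum_{i=1}^{k-1}\eta(1-\eta)^{i-1}\varrho^{-i}-2\vartheta=\gamma\cos\frac\pi\Theta\cdot\frac{1-\vartheta}{1-3/H}-2\vartheta\ge1$$
for large $H$. This proves (10).

**Step 3: the game.** Let $\iota(y,u)$ be the vector listing all numbers $\pm y(z)\pm u(j)$. The map $\iota$ is linear. Both the largest entry and the sup norm of $\iota(y,u)$ equal $|y|+|u|$. The number of entries is at most $4\Theta(2R+3)M^2\le H^6$.

For a good history $b$, let $X_b=\iota(y,u)$ and $X_b^\sharp=\iota(F,(1-\beta)u)$, evaluated at its end. Define
$$T_0Q(i)=\min_b\max_{i'}\{X_b^\sharp(i)-\gamma X_b(i')+\gamma Q(i')\}.$$
This is a one-sided form of McShane's extension formula [16], and it has the form (2). By (10), $T_0X_b=X_b^\sharp$ for every good history $b$. In particular, $T_00=0$.

Let
$$w_t=\iota\Big(\big((-1)^{I_t}\langle e_\theta,\gamma/\mu\rangle\big)_z,\ \big(\mathbf 1\{I_t=j\}\big)_j\Big),\qquad \hat T_t=T_0+w_t.$$
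Then $|w_t|\le3$, the mean $T=T_0+\mathbb Ew_1$ has the form (2), and $\xi_t=w_t-\mathbb Ew_1$ satisfies $|\xi_t|\le4$. From $Q_0=0$, iteration (1) gives $Q_t=\iota(y_t,u_t)$ as long as the history is good.

**Step 4: the Bellman error.** The signs $(-1)^{I_t}$ are i.i.d. and symmetric. Hoeffding's inequality gives $\mathbb P(|x_t|>R)\le4e^{-\log^2H}$. A label repeats by time $N$ with probability at most $1/200$. So the history is good at time $N$ with probability at least $0.99$.

Moreover, $\mathbb E|x_N|^2\ge\eta H/12$ and $\mathbb E|x_N|^4\le3(\mathbb E|x_N|^2)^2$. By the Paley–Zygmund inequality, $|x_N|^2\ge\eta H/24$ with probability at least $1/12$. Both events hold with probability at least $1/15$.

On their intersection, take a label that has not appeared. Its registers satisfy $F_N(z)-y_N(z)=\langle e_\theta,\gamma(1-1/\mu)x_N\rangle$. The register part of $\mathbb Ew_1$ is zero, so
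$$|\varepsilon_N|\ge|F_N-y_N|\ge c\,\frac\varphi\eta\sqrt{\eta H}\ge c\,\eta^{3/2}\frac{H^{1/4}}{\log^{5/2}H}.$$
Finally, $|\bar Q_0|\le3H$, so the stationary Bellman error at time $N$ differs from $\varepsilon_N$ by at most $6H\rho^N\le6/H$. Dividing all payoffs and errors by $4$ completes the proof. ∎

### A.10 Proof for Theorem 3

Subtracting $g^*$ from all rewards changes the iterates only by multiples of $\mathbf 1$. So does removing the RVI offset. Neither change affects the greedy policy, and we make both.

Write $V_t=\max_aQ_t(\cdot,a)$, so that $|\xi_{t+1}|\le\operatorname{sp}(V_t)$. For the greedy action at any state,
$$r+PV_N-V_N=g^*+\varepsilon_N+(1-\gamma)PV_N.$$
Telescoping along a trajectory of $\pi_N$ gives
$$\mathcal L_N\le|\varepsilon_N|+|Q_N|/H.\tag{11}$$
Since $\mathbb P(\mathcal L_N>e\|\mathcal L_N\|_q)\le p$, it suffices to bound the $L^q$ norm of the right side.

Normalize $\min h^*=0$. Put $b=1+\operatorname{sp}(h^*)$, $\Lambda=\log N$ and $Q^\circ=r-g^*+Ph^*$. Then $|Q^\circ|\le b$ and $|TQ^\circ-Q^\circ|\le b/H$.

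**(a)** By (4), the noiseless run from $0$ stays within $b$ of $Q^\circ$. By (3), $\|Q_t\|_q\le2b+CH\nu$ for $t\le2N$. Our parameters satisfy $H\sqrt{q\eta}=\sqrt2/\Lambda^3$, so
$$\sigma\le4b+C\sigma/\Lambda^3.$$
The iterates are bounded, so $\sigma$ is finite. Hence $\sigma\le8b$ under the assumption on $N$. It follows that $\nu\le Cb/(H\Lambda^3)$ and $\|Q_N\|_q\le Cb$.

In Theorem 1 we have $G=H$, $\ell\le C\Lambda$ and $e^{-\eta N/(2H)}=1/N$. Thus $\|\varepsilon_N\|_q\le Cb/H$, and (11) proves the claim.

**(b)** Now $\gamma=1$. Let $Q$ be any table, with Bellman error $\varepsilon$ and $V=\max_aQ(\cdot,a)$. Every action satisfies $V\ge PV-1-|\varepsilon|$, and greedy actions satisfy $V\le PV+1+|\varepsilon|$.

Apply optional stopping twice. For the first inequality, use a policy that reaches a maximizer of $V$ on $\mathcal S_0$. For the second, use the greedy policy until it enters $\mathcal S_0$. Every entry of $V$ then lies within $D_{\rm hit}(1+|\varepsilon|)$ of $\max_{\mathcal S_0}V$, so
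$$\operatorname{sp}(V)\le2D_{\rm hit}(1+|\varepsilon|).\tag{12}$$
Taking $Q=Q^\circ$ gives $b\le3D_{\rm hit}$.

Since $\mathcal L_N\le1$, we may assume that $D_{\rm hit}\Lambda^3\sqrt{q\eta}$ is below a small absolute constant. Let $\sigma_i=\max_{t\le2^iN}\|\xi_t\|_q$ and $I=\lceil\log_2N\rceil$. For $i\le I$ and $t\le2^iN$, Theorem 1 with reference point $0$ gives
$$\|\varepsilon_t\|_q\le C+C\Lambda^3\sqrt{q\eta}\,\sigma_{i+1}.$$
When $\eta t<1$, the same bound follows from (5). By (12),
$$\sigma_i\le CD_{\rm hit}+\sigma_{i+1}/4.$$
Also $|Q_t|\le t$, so $\sigma_{I+1}\le2^{I+2}N$. Iterating gives $\sigma_1\le CD_{\rm hit}+4^{-I}\sigma_{I+1}\le CD_{\rm hit}$.

Theorem 1 with the fixed point $Q^\circ$ now yields
$$\|\varepsilon_N\|_q\le CD_{\rm hit}\Big(\Lambda^3\sqrt{q\eta}+\frac\Lambda{\sqrt{\eta N}}\Big)\le CD_{\rm hit}\sqrt q\,\Lambda^3N^{-1/4}.$$
Together with (11), this proves the claim. ∎
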